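# The Exact Price of Many Sources in Hypothesis Transfer for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in dimension $d$ with horizon $n$, where the learner receives $M$ source models. One of them lies within distance $U$ of the target, but the learner is not told which. We determine the minimax regret in high dimension, including its leading constant. For worst-case action sets and $M\ge d^{1+b}$, with any fixed $b>0$, it is
$$(1+o(1))\big(Un+\sqrt{2dn\log(M/d)}\big)$$
whenever this is of smaller order than the regret without sources. On the unit ball, with targets bounded away from zero, we also solve the case of $M=e^{\mu d}$ sources. If one of them is exact, the regret divided by $d\sqrt n$ tends to $\sqrt\mu$ for $\mu\le1/4$ and to $1-\frac12e^{1/2-2\mu}$ otherwise. The lower bounds rest on source sets that no adaptive learner can distinguish from a Gaussian prior until it has collected a prescribed amount of information.

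**Keywords:** Linear Bandits · Hypothesis Transfer · Minimax Lower Bounds

## 1 Introduction

In a linear bandit, the mean reward of an action is its inner product with an unknown parameter. Learning this parameter from scratch costs regret of order $d\sqrt n$. Models fitted on earlier tasks may reduce this cost even when their training data are no longer available. This is known as hypothesis transfer.

Bilaj, Dhouib and Maghsudi [3] combine such source models with LinUCB through convex weights. Their bound for the hard update rule depends on the sources only through the distance $U_{\min}$ from the target to the nearest one. It is of order $U_{\min}n\sqrt{d\log n}$ while that source is in use, however many sources there are. Their proof builds the distance of each source into its confidence radius, so the algorithm knows which source to trust. Their implementation has to estimate these distances from rewards.

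We ask how far this guarantee can be improved, and what it costs to find the good source. Our contributions are as follows.

- If the good source is identified in advance, the optimal regret is $(1+o(1))Un$ in the range where transfer improves the order of the regret. Otherwise, the additional cost is $(1+o(1))\sqrt{2dn\log(M/d)}$. The lower bound covers all algorithms, and hence every rule for weighting the sources.
- On the unit ball we obtain the limiting regret for exponentially many sources, as a function of their number and their accuracy.
- We prove a soft-covering lemma for adaptive linear measurements, chosen by a learner who knows the source set. It yields both lower bounds.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats arbitrary action sets, and Section 5 treats the ball. Section 6 lists what remains open. The proofs are in the appendices.

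## 2 Related Work

**Transfer and finite model classes.** Moradipari et al. [17] study parameters in a union of $M$ balls and lose a factor $\sqrt{\log M}$ relative to their bound for a known ball. Cutkosky et al. [7] compete with the best of $M$ action hints at cost $\tilde O(M^{2/3}\sqrt n)$. They also protect against bad hints, which we do not require. Chandak et al. [5] give nearly matching bounds on the ball when offline data, rather than models, are available.

The closest upper bounds come from the information-ratio analysis of Russo and Van Roy [19] and its extension by Dong and Van Roy [9]. These give the order $Un+\sqrt{dn\log M}$. Our upper bound in Theorem 1 refines their argument, using minimax duality and a modified potential in the spirit of [16].

For $K$-armed contextual bandits with $M$ candidate reward functions, Agarwal et al. [1] prove a lower bound of order $\sqrt{Kn\log M/\log K}$. For adversarial bandits with expert advice, the order is $\sqrt{Kn\log(M/K)}$ [6, 15]. Our lower bound uses stochastic rewards and one fixed action set, and it identifies the constant.

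The balance between exploration and estimation error on the ball goes back to [18]. For a Gaussian prior, [8, Theorem 3] states a lower bound of the same shape as our single-source formula (4). Exact Bayes regret with finitely many random arms and a horizon proportional to $d$ is studied in [20].

**Information theory.** A random codebook whose rate exceeds the mutual information reproduces the output law of a channel [14]. Stronger forms of this fact allow union bounds over channels [11]. We need a version for adaptive measurements that depend on the codebook, with a sharp correction for the dimension.

We also use the I-MMSE identity [12] and a form of the single-crossing property [13]. Superposition codes are known to have staircase error curves on a fixed Gaussian channel [4]. We borrow that construction and show that adaptivity does not defeat it.

## 3 Problem Formulation

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. At time $k$ the learner picks $x_k$ from a compact set $\mathcal A\subseteq\mathbb B$ and observes $r_k=\langle x_k,\theta^*\rangle+\xi_k$, with independent noise $\xi_k\sim\mathcal N(0,1)$. The pseudo-regret is
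$$R(n)=n\max_{x\in\mathcal A}\langle x,\theta^*\rangle-\sum_{k=1}^n\langle x_k,\theta^*\rangle .$$
A set $\mathcal S=\{\theta_{S,j}\}\subset\mathbb B$ of at most $M$ sources defines the class
$$\Theta(\mathcal S,U)=\{\theta\in\mathbb B:\ \min_j\|\theta-\theta_{S,j}\|\le U\}.$$
We write
$$R^*(\mathcal A,\Theta)=\inf\sup_{\theta^*\in\Theta}\mathbb E R(n),$$
where the infimum is over randomized algorithms that know $\mathcal A$, $\Theta$ and $n$. Limits are taken as $d\to\infty$, with $n,M,U$ depending on $d$. Logarithms are natural.

## 4 Many Sources and Arbitrary Action Sets

### 4.1 Weighting Strategy

By minimax duality, it suffices to give a strategy for each finitely supported prior. Let $J$ be the index of a source nearest to $\theta^*$. Conditionally on the past, set
$$\alpha_j=\mathbb P(J=j),\qquad m_j=\mathbb E[\theta^*\mid J=j],\qquad m=\sum_j\alpha_jm_j,$$
omitting indices of prior probability zero. The disagreement between the sources at an action $x$ is
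$$q(x)=\sum_j\alpha_j\Delta_j(x)^2,\qquad \Delta_j(x)=\langle x,m_j-m\rangle .$$
Let $\eta=1/\log d$. If some action has $q(x)\ge\eta$, the strategy plays it, and we call the round *forced*. Otherwise it draws $j$ with probability $\alpha_j$ and plays $x^{(j)}\in\arg\max_{x\in\mathcal A}\langle x,m_j\rangle$.

### 4.2 Analysis

**Theorem 1.** *Fix $b>0$. Suppose that $M\ge d^{1+b}$ and*
$$Un+\sqrt{dn\log M}=o\big(\min\{n,d\sqrt n\}\big).\tag{1}$$
*Then*
$$\sup_{\mathcal A,\ |\mathcal S|\le M}R^*\big(\mathcal A,\Theta(\mathcal S,U)\big)=(1+o(1))\Big(Un+\sqrt{2dn\log(M/d)}\Big).$$
*For $M=1$, under (1), the left-hand side is $(1+o(1))Un$.*

Condition (1) says that the sources improve the order of the regret. The case $M=1$ describes a learner who is told which source is close. Thus the factor $\sqrt{d\log n}$ in [3] can be removed, and no further gain is possible.

Without that information, no bound that vanishes with $U_{\min}$ can hold. For example, with $M=d^2$ sources and $n\ge d^2$, the minimax regret is $(1+o(1))\sqrt{2dn\log d}$ even when one source equals the target.

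The ratio $M/d$ has a simple explanation. While many more than $d$ sources remain plausible, they can be spread evenly over all directions. Once far fewer than $d$ remain, exploration can be confined to their span and becomes cheap.

## 5 Exponentially Many Sources on the Unit Ball

When $\log M$ is proportional to $d$, transfer on the ball changes only the constant in front of $d\sqrt n$. We now compute this constant. For $a\in[0,1)$ and $y\ge0$, let
$$v_a(y)=\begin{cases}1/(2-2a+y),&y<2a-1,\\ \max\{2a-y,0\},&\text{otherwise.}\end{cases}$$
Call $a$ *feasible* for $(\mu,\omega)$ if
$$\int_0^Yv_a(y)\,dy\le2\mu+\log(1+\omega Y)\quad\text{for all }Y\ge0.\tag{2}$$
Let $\Phi(\mu,\omega)$ be the supremum of the feasible values. Since $v_a$ is nondecreasing in $a$, every $a<\Phi(\mu,\omega)$ is feasible.

**Theorem 2.** *Fix $\rho\in(0,1)$ and let $\Theta_\rho(\mathcal S,U)=\{\theta\in\Theta(\mathcal S,U):\|\theta\|\ge\rho\}$. Suppose that*
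$$\frac n{d^2}\to\infty,\qquad\frac{\log M}{d}\to\mu<\infty,\qquad\frac{U^2\sqrt n}{\rho d}\to\omega<\infty .$$
*Then*
$$\sup_{|\mathcal S|\le M}R^*\big(\mathbb B,\Theta_\rho(\mathcal S,U)\big)=\big(\Phi(\mu,\omega)+o(1)\big)\,d\sqrt n .$$

The integral $\int_0^\infty v_a$ equals $2a^2$ for $a\le\frac12$ and $\frac12-\log(2-2a)$ otherwise. For an exact source this gives
$$\Phi(\mu,0)=\begin{cases}\sqrt\mu,&\mu\le1/4,\\ 1-\frac12e^{1/2-2\mu},&\mu\ge1/4.\end{cases}\tag{3}$$
The proof also shows that the constant without sources is $1$. Hence a list of $e^{d/4}$ sources containing the target saves exactly half of the regret in the worst case.

For $\mu=0$, condition (2) is equivalent to $v_a(0)\le\omega$. Necessity follows by letting $Y\to0$, and sufficiency holds because $1/v_a(y)-y$ is nondecreasing. Therefore
$$\Phi(0,\omega)=\begin{cases}\omega/2,&\omega\le1,\\ 1-1/(2\omega),&\omega\ge1.\end{cases}\tag{4}$$
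On this scale, $e^{o(d)}$ unidentified sources are as useful as one identified source. Following a single source forever has worst-case constant $\omega/2$. The better of following it and learning from scratch thus gives $\min\{\omega/2,1\}$, which exceeds (4) by a factor of up to $4/3$, attained at $\omega=2$.

The hard source sets for Theorem 2 consist of clusters within clusters. Their sizes are chosen so that resolving one more level costs the learner as much as it saves.

## 6 Discussion and Outlook

The two theorems give the exact first-order cost of an inaccurate source and of an unidentified one. Enlarging a collection of sources improves the guarantee of Theorem 1 only if the decrease in $Un$ exceeds the increase in $\sqrt{2dn\log(M/d)}$.

The results are asymptotic in the dimension and assume Gaussian noise. The upper bounds use the value of $U$ and pass through a minimax theorem, so they do not provide an efficient algorithm. We do not know whether a simple weight update attains the same constants, or whether they can be attained without knowing $U$. The constant for $2\le M\le d^{1+o(1)}$ is also left open.

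## A Proof of Theorem 1

We begin with two lemmas, which are also used for Theorem 2. The first is standard.

**Lemma 1.** *For compact $\Theta\subseteq\mathbb B$, the value $R^*(\mathcal A,\Theta)$ is the supremum of the optimal Bayes regret over finitely supported priors on $\Theta$.*

*Proof.* For finite $\Theta$, the vectors of expected regrets of randomized algorithms form a bounded convex set, and the minimax theorem applies. In general, $0\le R(n)\le2n$, and the trajectory laws under $\theta$ and $\theta'$ have KL divergence at most $n\|\theta-\theta'\|^2/2$. By Pinsker's inequality, the expected regret of every algorithm is $(2n+n^{3/2})$-Lipschitz in $\theta$. Passing to finite nets proves the claim. ∎

An *experiment* on $\phi\in\mathbb R^p$ chooses $z_1,\dots,z_n\in\mathbb R^p$ and observes $w_k=\langle z_k,\phi\rangle+\xi_k$. Each $z_k$ may depend on earlier observations and on a seed independent of $\phi$. The *transcript* consists of the seed and the observations. Write $A=\sum_kz_kz_k^\top$.

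**Lemma 2 (adaptive soft covering).** *Fix $b>0$ and $\varepsilon\in(0,1)$. Let $p\to\infty$, $N\ge p^{1+b}$ and $K=\log N$. With probability tending to one, independent vectors $c_1,\dots,c_N\sim\mathcal N(0,I_p)$ form a list with the following property.*

*Consider any $\sigma>0$, any $\tau\ge0$ and any experiment, possibly depending on the list, that always satisfies*
$$\sigma^2\operatorname{tr}A\le K^2,\qquad\frac12\log\frac{\det(I+(\sigma^2+\tau^2)A)}{\det(I+\tau^2A)}\le(1-\varepsilon)\log\frac Np.\tag{5}$$
*Let $c$ be uniform on the list and let $g,g'$ be standard normal, all independent. Then the transcript laws $P$ under $\phi=\sigma c+\tau g'$ and $Q$ under $\phi=\sigma g+\tau g'$ have total variation distance $o(1)$, uniformly over these choices.*

*Proof.* **Step 1: choice of the list.** Put $r=\lceil K^{10}\rceil$ and $D=1+p+pr$. Let $\mathcal H$ be the class of sets
$$\{v:\ h_0+\langle h,v\rangle-\tfrac12\|W^\top v\|^2>0\},\qquad h_0\in\mathbb R,\ h\in\mathbb R^p,\ W\in\mathbb R^{p\times r}.$$
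By Warren's bound, $L\ge D$ polynomials of degree at most two in $D$ variables have at most $(16eL/D)^D$ sign patterns [10]. Hence the growth function of $\mathcal H$ satisfies $\Pi(2N)\le(32eN)^D\le e^{2DK}$ for large $N$.

Let $\Gamma$ be the standard Gaussian measure and $\Gamma_N$ the empirical measure of the list. Vapnik's relative deviation inequality [2] states that
$$\Gamma_N(H)\ge\Gamma(H)-\chi\sqrt{\Gamma(H)}\quad\text{for all }H\in\mathcal H\tag{6}$$
fails with probability at most $4\Pi(2N)e^{-N\chi^2/4}$. With $\chi^2=12DK/N$, this probability tends to zero. Fix a list satisfying (6).

Set $T=(N/p)^{1-\varepsilon/2}$. Since $\log(N/p)\ge bK/(1+b)$,
$$\chi^2T=O(K^{11})\,(p/N)^{\varepsilon/2}\to0.\tag{7}$$

**Step 2: the likelihood ratio.** For any adaptive experiment, the likelihood of $\phi$ is proportional to $\exp(\langle\sum_kw_kz_k,\phi\rangle-\frac12\phi^\top A\phi)$. Integrating out $g'$ shows that, under $Q$, the posterior of $g$ is $\mathcal N(m,\Sigma)$ for some $m$, where
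$$\Sigma=(I+B)^{-1},\qquad B=\sigma^2A(I+\tau^2A)^{-1}.$$
Its density with respect to $\Gamma$ has the form $f(v)=\exp(h_0+\langle h,v\rangle-\frac12v^\top Bv)$, and
$$\frac{dP}{dQ}=\frac1N\sum_jf(c_j).$$
The determinant ratio in (5) equals $\det(I+B)$. In particular, $\operatorname{tr}(I-\Sigma)\le\log\det(I+B)\le2K$. All probabilities below refer to the Gaussian model.

The vector $\zeta=\Sigma^{-1/2}(g-m)$ is standard normal and independent of the transcript, and
$$\log f(g)=\tfrac12\log\det(I+B)+\tfrac12(\|g\|^2-\|\zeta\|^2).$$
Both squared norms are chi-squared with $p$ degrees of freedom. Conditioning on the transcript shows that their covariance is $2\mathbb E\operatorname{tr}\Sigma$. Consequently,
$$\mathbb E(\|g\|^2-\|\zeta\|^2)^2=4\,\mathbb E\operatorname{tr}(I-\Sigma)\le8K .$$
By (5) and Chebyshev's inequality, $f(g)\le T$ with probability tending to one. Moreover, $\mathbb E\|m\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le2K$ and $\operatorname{tr}B\le K^2$, so
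$$\mathbb E\,g^\top Bg=\mathbb E[m^\top Bm+\operatorname{tr}(B\Sigma)]\le3K^3.\tag{8}$$

**Step 3: reduction of the rank.** We use a Johnson–Lindenstrauss sketch. Let $\delta=K^{-4}$, let $G$ be an independent $p\times r$ standard Gaussian matrix, and set $W=\sqrt{(1+2\delta)/r}\,B^{1/2}G$. For $v$ independent of $G$, the chi-squared tail bound gives
$$v^\top Bv\le\|W^\top v\|^2\le(1+4\delta)\,v^\top Bv,$$
except with probability $2e^{-r\delta^2/8}\le2e^{-K^2/8}$. With probability tending to one, this holds for all of $c_1,\dots,c_N,g$.

Define $\hat f$ by replacing $B$ with $WW^\top$ in $f$, keeping $h_0$ and $h$. On this event $\hat f(c_j)\le f(c_j)$ for all $j$. By (8), $\hat f(g)/f(g)\to1$ in probability. Hence
$$u:=\int\min(\hat f,T)\,d\Gamma\ \ge\ \mathbb E\Big[\min\Big(\frac{\hat f(g)}{f(g)},\frac T{f(g)},1\Big)\,\Big|\,\text{transcript},G\Big]=1-o_P(1).$$

**Step 4: conclusion.** Each set $\{\hat f>t\}$ with $t>0$ belongs to $\mathcal H$. By (6), Cauchy–Schwarz and (7), with probability tending to one,
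$$\frac{dP}{dQ}\ge\int_0^T\Gamma_N(\hat f>t)\,dt\ge u-\chi\sqrt{Tu}\ge1-o_P(1).$$
The total variation distance is $\mathbb E_Q(1-dP/dQ)_+$, so it tends to zero. None of the estimates depends on $\sigma$, $\tau$ or the experiment. ∎

**Proof of the upper bound.** Fix a finitely supported prior and use the strategy of Section 4.1. Conditional means minimize squared error, so $\mathbb E[\|\theta^*-m_J\|^2\mid\text{past}]\le U^2$. The conditional expected regret of an unforced round is therefore at most
$$U+\sum_j\alpha_j\Delta_j(x^{(j)}).\tag{9}$$
For $M=1$ no round is forced and the sum vanishes, which proves that case.

For a set $F$ of indices, let $C_F=\sum_{j\in F}\alpha_j(m_j-m)(m_j-m)^\top$ and $q_F(x)=x^\top C_Fx$. With $C_F^+$ denoting the pseudo-inverse, we have $\sum_{j\in F}\alpha_j\|m_j-m\|^2_{C_F^+}=\operatorname{rank}C_F$. Cauchy–Schwarz then gives, in an unforced round,
$$\sum_{j\in F}\alpha_j\Delta_j(x^{(j)})\le\sqrt{\min(d,|F|)\;\mathbb E[q_F(x_k)\mid\text{past}]}.\tag{10}$$

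For $\beta>0$, consider the potential
$$\Psi_\beta=\sum_j\alpha_j\log(1+\beta/\alpha_j).$$
By Jensen's inequality it lies in $[0,\log(1+\beta M)]$. Given the action $x$, let $\nu_j$ be the density of the next reward conditional on $J=j$, and let $\nu=\sum_j\alpha_j\nu_j$. The new weights are $\alpha_j\nu_j/\nu$. Substitution shows that the expected decrease of $\Psi_\beta$ is
$$\sum_j\alpha_j\,\mathrm{KL}\big(\nu_j\,\|\,(1-t_j)\nu_j+t_j\nu\big),\qquad t_j=\frac\beta{\alpha_j+\beta}.$$

Under the $j$th mixture, the reward is $X+\xi$ with $X\in[-1,1]$. Taking second moments about $\langle x,m\rangle$ bounds the variance of $X$ by
$$V_j=\min\{1,\ 4(1-t_j)+q(x)+U^2\}.$$
Since $e^s\le1+s+3.5s^2$ for $|s|\le4$, the centered log-moment generating function of this reward is at most $\lambda^2(1+7V_j)/2$ for $|\lambda|\le2$. Its mean differs from that of $\nu_j$ by $t_j\Delta_j(x)$. The Donsker–Varadhan inequality with $\lambda=t_j\Delta_j(x)/(1+7V_j)$ yields
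$$\mathrm{KL}\big(\nu_j\,\|\,(1-t_j)\nu_j+t_j\nu\big)\ge\frac{t_j^2\Delta_j(x)^2}{2(1+7V_j)}.$$

We apply this twice. For $\beta=1$ we have $t_j\ge\frac12$, and summing over time gives
$$\mathbb E\sum_kq(x_k)\le64\log(1+M).\tag{11}$$
In particular, the expected number of forced rounds is at most $64\log(1+M)/\eta$.

Next take $\beta=1/(\eta^2d)$, and in each round let $F=\{j:\alpha_j\le1/(\eta d)\}$. For $j\in F$ we have $1-t_j\le\eta$. Thus
$$\mathbb E\sum_{k\text{ unforced}}q_F(x_k)\le2\kappa\log(1+\beta M),\qquad\kappa=\frac{1+35\eta+7U^2}{(1-\eta)^2}.\tag{12}$$

At most $\eta d$ indices lie outside $F$. Split the sum in (9) between $F$ and its complement and apply (10) to both parts. Cauchy–Schwarz over time, together with (11) and (12), gives
$$\mathbb ER(n)\le Un+\sqrt{2\kappa dn\log(1+\beta M)}+8\sqrt{\eta dn\log(1+M)}+\frac{128\log(1+M)}\eta .$$
By (1), $\kappa\to1$. Since $M\ge d^{1+b}$, we have $\log(1+\beta M)\sim\log(M/d)\asymp\log M$. The last two terms are $o(\sqrt{dn\log M})$, and Lemma 1 completes the upper bound.

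**Proof of the lower bound.** Regret is nonnegative. It therefore suffices to find priors under which, for every sequence of algorithms, $\theta^*$ belongs to the class and the desired regret bound holds with probability tending to one.

We first record an estimate for Gaussian priors. Suppose $\phi\sim\mathcal N(0,\sigma^2I_p)$ and an experiment uses $\|z_k\|\le s$. At any time the posterior covariance lies between $\sigma^2I-\sigma^4A$ and $\sigma^2I$. The posterior mean thus has expected squared norm at most $\sigma^4ns^2$, and $\mathbb E\langle z_k,\phi\rangle^2\le s^2(\sigma^4ns^2+\sigma^2)$. It follows that
$$\mathbb E\Big|\sum_k\langle z_k,\phi\rangle\Big|\le ns\sigma\sqrt p\cdot\sqrt{\frac{\sigma^2ns^2+1}p}.\tag{13}$$

Fix $\varepsilon\in(0,1)$. Set $p'=\lceil\varepsilon d\rceil$, $p=d-p'$ and
$$\sigma^2=\frac1{4p},\qquad I_0=(1-\varepsilon)\log\frac Md,\qquad s^2=\frac{2I_0}{\sigma^2n}.$$
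By (1), $s\to0$. The action set is
$$\mathcal A=\{(z,z')\in\mathbb R^p\times\mathbb R^{p'}:\ \|z\|\le s,\ \|z'\|\le\sqrt{1-s^2}\}.$$

Take a list of $M$ vectors from Lemma 2. By Markov's inequality over the choice of the list, we may also require that $\|c\|^2/p\to1$ in probability for a uniform entry $c$. The sources are those points $(\sigma c_j,0)$ that lie in $\mathbb B$. The prior is $\theta^*=(\phi,\phi')$, with independent components
$$\phi=\sigma c,\qquad\phi'\sim\mathcal N\big(0,(1-\varepsilon)^2U^2I/p'\big).$$
Then $\theta^*\in\Theta(\mathcal S,U)$ with probability tending to one. The optimal total reward is
$$ns\|\phi\|+n\sqrt{1-s^2}\,\|\phi'\|=(1+o_P(1))\big(\sqrt{2pnI_0}+(1-\varepsilon)Un\big).\tag{14}$$

We show that any algorithm earns a vanishing fraction of this. With $\phi$ included in the seed, the algorithm is an experiment on $\phi'$. Since $U^2n=o(d^2)$, the estimate (13) gives $\sum_k\langle z'_k,\phi'\rangle=o_P(Un)$. This sum is zero if $U=0$.

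With $\phi'$ included in the seed, the algorithm is an experiment on $\phi$. It satisfies (5) with $\tau=0$, because
$$\tfrac12\log\det(I+\sigma^2A)\le\tfrac12\sigma^2\operatorname{tr}A\le I_0 .$$
If $\phi$ were Gaussian, (13) and $I_0=o(p)$ would give $\sum_kw_k=o_P(\sqrt{pnI_0})$, since $\sum_k\xi_k=O_P(\sqrt n)$. This is a statement about the transcript, so by Lemma 2 it also holds for $\phi=\sigma c$. Subtracting the noise gives $\sum_k\langle z_k,\phi\rangle=o_P(\sqrt{pnI_0})$.

The regret is therefore equal to (14) up to a factor $1+o_P(1)$, and we let $\varepsilon\to0$. For $M=1$, use the source $0$ and the second block alone. ∎

## B Proof of Theorem 2

**Proof of the upper bound.** Fix a small $\eta>0$. Constants in $O(\eta)$ depend only on $\rho$.

**Step 1: localization.** Let $\Lambda=\sqrt n/d$, which tends to infinity. Play each basis vector $\lceil d\sqrt\Lambda\rceil$ times, and let $\tilde\theta$ be the vector of average rewards. These rounds cost $O(d^2\sqrt\Lambda)=o(d\sqrt n)$.

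Since $\mathbb E\|\tilde\theta-\theta^*\|^6\le15\Lambda^{-3/2}$, the event $\|\tilde\theta-\theta^*\|>\eta$ contributes at most $30n\Lambda^{-3/2}\eta^{-6}=o(d\sqrt n)$ to the regret. Outside this event, the nearest point to $\tilde\theta$ in a fixed finite $\eta$-net of $\mathbb B$ is within $3\eta$ of $\theta^*$. We then run a nearly minimax algorithm for that part of the class.

By Lemma 1, it remains to treat a finitely supported prior on $\Theta_\rho(\mathcal S,U)$ whose support has diameter at most $6\eta$. Let $\rho'\ge\rho$ be the smallest norm in the support. For $\theta$ in the support, $w$ in its convex hull and $\bar w=w/\|w\|$,
$$\|\theta\|-\langle\bar w,\theta\rangle=\frac{\|\theta\|^2-\langle\bar w,\theta\rangle^2}{\|\theta\|+\langle\bar w,\theta\rangle}\le(1+O(\eta))\frac{\|\theta-w\|^2}{2\rho'}.\tag{15}$$

**Step 2: exploration and commitment.** Choose an orthonormal basis with $e_1$ in the direction of a support point. A *sweep* plays $e_1$ twice, and plays $\sqrt{1-\eta}\,e_1\pm\sqrt\eta\,e_i$ once for each sign and each $i\ge2$. By (15), it costs at most $(1+O(\eta))\rho'\eta d$.

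Taking differences of paired rewards, and adding independent noise to the average of the first two, produces an observation with law $\mathcal N(\theta^*,I/(2\eta))$. Thus $\lceil t/(2\eta)\rceil$ sweeps suffice to generate $Z_t=\sqrt t\,\theta^*+\mathcal N(0,I)$. Afterwards, play the normalization of $\mathbb E[\theta^*\mid Z_t]$.

Let $\operatorname{mmse}(t)=\mathbb E\|\theta^*-\mathbb E[\theta^*\mid Z_t]\|^2$ and put
$$t=\frac{y\sqrt n}{\rho'},\qquad v(y)=\frac{\sqrt n}{\rho'd}\operatorname{mmse}(t).$$
For $y\le2$ the sweeps take $o(n)$ rounds. By (15), the Bayes regret is at most
$$(1+O(\eta))\,\frac{y+v(y)}2\,d\sqrt n+O(d).\tag{16}$$

**Step 3: two constraints on $v$.** The I-MMSE identity [12] states that $I(\theta^*;Z_t)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$. Conditioning on the nearest source and using the Gaussian capacity bound gives $I(\theta^*;Z_t)\le\log M+\frac d2\log(1+tU^2/d)$. Hence
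$$\int_0^Yv\le2\mu_d+\log(1+\omega_dY),\qquad\mu_d=\frac{\log M}d,\quad\omega_d=\frac{U^2\sqrt n}{\rho d}.\tag{17}$$

For $t'>t$, observing $Z_{t'}$ is statistically equivalent to observing $Z_t$ and a further observation with independent noise and precision $t'-t$. The best convex combination of $\mathbb E[\theta^*\mid Z_t]$ and that observation has risk $(1/\operatorname{mmse}(t)+(t'-t)/d)^{-1}$. Therefore
$$1/v(y')\ge1/v(y)+y'-y\qquad(y'\ge y).\tag{18}$$

Let $a=\frac12\inf_y(y+v(y))$. By (18), $v(1)<1$, so $a<1$ and the infimum may be restricted to $y\le2$. This part does not use the sources.

By definition, $v(y)\ge\max\{2a-y,0\}$. If $a>\frac12$, then $v(2a-1)\ge1$, and (18) gives $1/v(y)\le2-2a+y$ for $y\le2a-1$. Thus $v\ge v_a$, and (17) implies $a\le\Phi(\mu_d,\omega_d)$.

A value that is feasible for infinitely many pairs $(\mu_d,\omega_d)$ is feasible for $(\mu,\omega)$. Hence $\limsup\Phi(\mu_d,\omega_d)\le\Phi(\mu,\omega)$. Inserting this into (16) and letting $\eta\to0$ proves the upper bound.

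**Proof of the lower bound.** We may assume $\Phi(\mu,\omega)>0$. Fix a feasible $a>0$, a number $\varepsilon\in(0,1)$ and an integer $L\ge4$. Put $p=\lfloor(1-\varepsilon)d\rfloor$ and
$$\psi(P,y)=\frac P{1+Py}.$$

**Step 1: the scales.** On $[0,2a)$, the function $1/v_a(y)-y$ is positive and nondecreasing. Define
$$P(y)=\max\{\omega,\ (1/v_a(y)-y)^{-1}\}$$
there, and $P(y)=\omega$ for $y\ge2a$. Then $P$ is nonincreasing and
$$\psi(P(y),y)\ge v_a(y)\ge2a-y.\tag{19}$$
The set $\{P>\omega\}$ is an initial interval, on which the first inequality is an equality. Thus (2) gives
$$\int_0^\infty\big[\psi(P(y),y)-\psi(\omega,y)\big]\,dy\le2\mu .$$

Set $\delta=2a/L$, $y_i=i\delta$ and $P_i=P(y_i)$, so that $P_L=\omega$. For $1\le i<L$, let
$$\kappa_i=\frac12\log\frac{1+P_iy_i}{1+P_{i+1}y_i}=\frac12\int_0^{y_i}\big[\psi(P_i,y)-\psi(P_{i+1},y)\big]\,dy.$$
For $y\in(y_{l-1},y_l]$, the integrands with $i\ge l$ telescope to $\psi(P_l,y)-\psi(\omega,y)$, and $P_l\le P(y)$. Hence $\sum_i\kappa_i\le\mu$.

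**Step 2: the sources.** For each $i$ with $P_i>P_{i+1}$, take a list of $N_i=\lfloor e^{(1+\varepsilon)\kappa_ip}\rfloor$ vectors from Lemma 2, applied with $\varepsilon/4$ in place of $\varepsilon$. The other layers are omitted. Let $c^{(i)}$ be independent uniform entries of these lists and let $g'$ be an independent standard normal vector. Identify $\mathbb R^p$ with a subspace orthogonal to a unit vector $e_0$, and set
$$\theta^*=\rho e_0+\phi,\qquad\phi=\Big(\frac\rho{\sqrt n}\Big)^{1/2}\Big(\sum_{i=1}^{L-1}\sqrt{P_i-P_{i+1}}\;c^{(i)}+\sqrt\omega\,g'\Big).$$
The sources are the values of $\theta^*$ with $g'=0$ that lie in $\mathbb B$. For large $d$, their number is at most $e^{(1-\varepsilon^2)\mu d}\le M$.

Let $Q_l$ be the prior in which all layers $i\ge l$ are replaced by independent standard Gaussians. The actual prior is $Q_L$. Averaged over random lists, $\phi$ is Gaussian under every $Q_l$. By Markov's inequality, we may therefore fix the lists so that, under each $Q_l$,
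$$\frac{\sqrt n\,\|\phi\|^2}{\rho p}\to P_1\quad\text{in probability}.\tag{20}$$
In particular $\|\phi\|\to0$. The term involving $g'$ vanishes if $\omega=0$, and otherwise has squared norm $(1-\varepsilon+o_P(1))U^2$. Thus $\theta^*\in\Theta_\rho(\mathcal S,U)$ with $Q_L$-probability tending to one.

**Step 3: regret as exploration plus error.** Let $z_k$ be the component of $x_k$ in $\mathbb R^p$. Subtracting $\rho\langle x_k,e_0\rangle$ from the reward turns the algorithm into an experiment on $\phi$. We have
$$\langle x_k,e_0\rangle\le1-\frac{\|z_k\|^2}2,\qquad\|\theta^*\|\ge\rho+\frac{\|\phi\|^2}{2\rho}-\frac{\|\phi\|^4}{8\rho^3}.$$
It follows that
$$R(n)\ge\tfrac12\,G\,p\sqrt n-O_P(p^2),\qquad G=\frac\rho{p\sqrt n}\sum_k\|z_k-\phi/\rho\|^2.\tag{21}$$
With $\bar z=\frac1n\sum_kz_k$, we can write $G=Y+E$, where
$$Y=\frac\rho{p\sqrt n}\min_{z}\sum_k\|z_k-z\|^2,\qquad E=\frac{\sqrt n}{\rho p}\|\rho\bar z-\phi\|^2.$$
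By (20) and $\sum_k\xi_k=O_P(\sqrt n)$, the transcript statistic
$$\hat G=P_1+\frac1{p\sqrt n}\sum_k\big(\rho\|z_k\|^2-2w_k\big)$$
satisfies $\hat G-G=o_P(1)$ under every $Q_l$. Finally, let $H=\frac\rho{p\sqrt n}\sum_k\|z_k\|^2$ and $H_0=2P_1+5$. Since $H\le2G+2P_1+o_P(1)$, the event $\{G<2,\ H>H_0\}$ has vanishing probability.

**Step 4: unresolved layers look Gaussian.** Fix $1\le l<L$. The running values of $Y$ and $H$, computed from the first $k$ actions, are nondecreasing in $k$. Interrupt the experiment just before an action would make $Y>y_l$ or $H>H_0$, and use zero vectors afterwards.

The matrix $\bar A=\rho A/\sqrt n$ of this experiment has trace at most $pH_0$. It is the sum of two positive semidefinite matrices, one of trace at most $py_l$ and one of rank at most one. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ therefore satisfy
$$\lambda_1\le pH_0,\qquad\sum_{j\ge2}\lambda_j\le py_l.\tag{22}$$
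The function $\lambda\mapsto\log\frac{1+P_i\lambda}{1+P_{i+1}\lambda}$ is nondecreasing and concave, and it vanishes at zero. For $i\ge l$, Jensen's inequality gives
$$\frac12\sum_j\log\frac{1+P_i\lambda_j}{1+P_{i+1}\lambda_j}\le p\kappa_i+\frac12\log(1+P_1pH_0).$$
For large $p$, condition (5) thus holds for each remaining layer $i\ge l$, with
$$\sigma^2=\frac{(P_i-P_{i+1})\rho}{\sqrt n},\qquad\tau^2=\frac{P_{i+1}\rho}{\sqrt n}.$$
Apply Lemma 2 to the layers $L-1,L-2,\dots,l$ in this order, each time including the lower layers in the seed. The transcript laws of the interrupted experiment under $Q_L$ and $Q_l$ are then at total variation distance $o(1)$.

**Step 5: conclusion.** Work under $Q_l$, and condition on this transcript and on the layers below $l$. Then $\phi$ is Gaussian, with covariance eigenvalues $(\rho/\sqrt n)\psi(P_l,\lambda_j)$. Shifting a centered normal variable stochastically increases its absolute value. Hence $E$ stochastically dominates $\frac1p\sum_j\psi(P_l,\lambda_j)\zeta_j^2$, with independent standard normal $\zeta_j$.

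This sum has variance at most $2P_l^2/p$. Since $\psi(P_l,\cdot)$ is convex and nonincreasing, (22) shows that its mean is at least $\psi(P_l,y_l)-P_l/p$. By (19), $E\ge2a-y_l-o_P(1)$ under $Q_l$. Therefore the event
$$F_l=\{\text{no interruption},\ Y\ge y_{l-1},\ \hat G\le2a-2\delta\}$$
has vanishing probability under $Q_l$. It depends only on the transcript, so by Step 4 the same holds under $Q_L$.

Now consider the original experiment. If $G<2a-3\delta$, then $Y\in[y_{l-1},y_l]$ for some $l<L$. By Step 3, $F_l$ then occurs, outside an event of vanishing probability. Thus $G\ge2a-3\delta$ with probability tending to one.

Since $p^2=o(d\sqrt n)$, (21) shows that the minimax regret is at least
$$\big((1-\varepsilon)(a-3\delta/2)-o(1)\big)\,d\sqrt n .$$
Let $L\to\infty$, $\varepsilon\to0$ and $a\uparrow\Phi(\mu,\omega)$. ∎
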